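# The Price of Ignoring Reversibility: Tight Bounds for Progressive Seeding under Heat Conduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golnari, Asiaee, Banerjee and Zhang introduced the Heat Conduction (HC) model of reversible adoption, and observed in experiments that seeds chosen for progressive models can perform poorly under it. We determine how large this loss can be for the linear threshold (LT) model with the same weights. Consider $n$ nodes without self-loops, $K\le n/2$ seeds, and a common weight $\beta$ on a zero-valued bias node, and put $\nu=n/K$. On directed networks with $\beta$ fixed, LT-optimal seeds lose a worst-case factor $\Theta((\nu/\ln\nu)^{\gamma})$. The exponent $\gamma=\gamma(\beta)$ is explicit, and is about $0.652$ at the value $\beta=0.1$ used in those experiments. On simple unweighted undirected graphs, not necessarily connected, the worst-case factor is
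$$\Theta\big(\min\{\beta^{-2},\ n^{1/4}/\beta,\ \sqrt{\nu/\beta},\ \nu\}\big),$$
with absolute constants. In the opposite direction, on directed networks with $\beta$ fixed, seeds chosen for HC lose a worst-case factor $\Theta(\nu^\gamma)$ under LT.

## 1 INTRODUCTION

Influence maximization asks for $K$ users of a social network whose adoption of a product leads to as many adoptions as possible. Most algorithms for it assume a *progressive* model, such as linear threshold (LT) or independent cascade (IC), in which an adopter never changes her mind [1]. Many real choices can be undone. For these, Golnari et al. [2] proposed the *non-progressive* Heat Conduction (HC) model, together with a closed-form greedy algorithm, C2Greedy.

Their case for a separate algorithm rests on an experiment: several progressive methods did well on their synthetic networks but badly on WikiVote. They also located the difference between the models, since LT influence travels along self-avoiding walks and HC influence along ordinary random walks. An experiment with heuristics cannot tell us how much of the loss is due to the model itself. We therefore suppose that the progressive problem is solved *exactly*, and ask how far the separation can be pushed. Our contributions, for networks with a common bias weight $\beta$ and no self-loops, are as follows.

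- We prove a sharp power-law inequality between the adoption probabilities of a node in the two models.
- For each fixed $\beta$, we construct directed networks on which the best progressive seeds lose a polynomial factor. We show that no example does worse by more than a constant factor.
- For simple unweighted undirected graphs, we find the worst-case loss for all $n$, $K\le n/2$ and $\beta$, up to an absolute constant. It has four regimes and never exceeds $\beta^{-2}$.
- For each fixed $\beta$, we find the order of the worst-case loss of C2Greedy on directed networks when the true process is LT.

Section 2 defines the models. Section 3 compares their spreads, and Section 4 compares their optimal seeds. Section 5 discusses consequences. All proofs are in the Supplementary.

**Related work.** Kempe et al. [1] introduced the live-edge view of LT, as well as its non-progressive variant with redrawn thresholds. The expression of LT spread as a sum over self-avoiding paths appears in [3, 4], and computing it is #P-hard [4]. Venkatramanan and Kumar [3] compare LT with PageRank on special families of networks. The HC objective also arises in opinion maximization [5]. He and Kempe [6] study seeding when the true model is one of several candidates.

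The closest comparison we know is that of Khim, Jog and Loh [7]. They bound LT spread above by a sum over walks and below by a sum over short paths, and control the ratio under a norm condition on the weights. Our bounds need no such condition. On undirected graphs, Schoenebeck and Tao [8] bound LT spread in terms of degrees, and Schoenebeck, Tao and Yu [9] use the birthday paradox to show that one seed reaches $O(\sqrt m)$ nodes of an $m$-clique. Our undirected example builds on both ideas. Our directed example iterates the two-cycle used to inflate PageRank in link farms [10], and the matching bound starts from Lawler's loop-erasure formula [11]. We know of no earlier tight bound on the loss between LT and HC.

## 2 PROGRESSIVE AND NON-PROGRESSIVE MODELS

A *network* is a set $V$ of $n$ nodes with a row-stochastic matrix $W=(\omega_{uv})$ whose diagonal is zero. Node $u$ *follows* $v$ with weight $\omega_{uv}$. We call the network *undirected* if it comes from a simple graph without isolated nodes, with $\omega_{uv}=1/d_u$ for each of the $d_u$ neighbors $v$ of $u$. Networks need not be connected.

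As in the experiments of [2], all nodes give the same weight $\beta\in(0,1)$ to a bias node. As in their analysis, its value is zero. Throughout,
$$\lambda=1-\beta,\qquad T=1/\beta,\qquad \nu=n/K\ge2 .$$

The seeds $S$ are always active. Any other node $u$ is active at the next step if the sum of $\lambda\omega_{uv}$ over active $v$ reaches its threshold, which is uniform on $[0,1]$. In HC, thresholds are redrawn at every step. In LT they are drawn once, and only the seeds start active. Let $\sigma(S;v)$ and $\pi(S;v)$ be the limiting probabilities that $v$ is active under HC and LT, respectively. Their sums over $v$ are the *spreads* $\sigma(S)$ and $\pi(S)$. Both are monotone and submodular, hence subadditive [1, 2]. We write $\sigma(v),\pi(v)$ for the spreads of the single seed $v$, and $\sigma^*,\pi^*$ for the maxima over $|S|\le K$.

A walk $\eta=(v_0,\dots,v_t)$ has length $t\ge 0$ and weight $w(\eta)=\prod_{i<t}\lambda\omega_{v_iv_{i+1}}$. It is an *$S$-walk* if $v_t\in S$ and no earlier node is in $S$. A *path* is a walk with distinct nodes. By [2] and [3, 4],
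$$\sigma(S;v)=\sum_{S\text{-walks from }v}w(\eta),\qquad \pi(S;v)=\sum_{S\text{-paths from }v}w(\eta). \tag{1}$$
In particular $|S|\le\pi(S)\le\sigma(S)\le n$. Let $\pi_t(S)$ be the total weight of all $S$-paths of length $t$.

## 3 COMPARING INFLUENCE SPREADS

The gap on directed networks is governed by
$$\gamma=\max_{0<p<1}\gamma_p,\qquad \gamma_p=\frac{\ln(1-\lambda^2p)}{\ln(\lambda(1-p))}. \tag{2}$$
Each $\gamma_p$ lies in $(0,1)$, and $\gamma_p\to0$ at both ends of the interval. So the maximum is attained and $0<\gamma<1$. For $\beta=0.1$ we have $\gamma\approx0.652$, and $\gamma\to1$ as $\beta\to0$.

To see where (2) comes from, let $v$ follow a seed with weight $1-p$, and follow with weight $p$ a *partner* who follows only $v$. Put
$$a=\lambda(1-p),\qquad g=\frac1{1-\lambda^2p}=a^{-\gamma_p}. \tag{3}$$
Under LT, $v$ adopts with probability $a$. Under HC the walk may first visit the partner any number of times, so $v$ adopts with probability $ag=a^{1-\gamma_p}$. This three-node example is extremal among all networks.

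**Theorem 1.** *For every network, seed set $S$ and node $v$,*
$$\pi(S;v)\le\sigma(S;v)\le\pi(S;v)^{1-\gamma}.$$
*Consequently $\sigma(S)\le n^\gamma\pi(S)^{1-\gamma}$. For every $\beta$, the nodewise bound fails if $\gamma$ is replaced by a smaller number.*

On an undirected network, we can charge the cycles that a walk closes to nodes that LT already counts. This removes the dependence on $n$.

**Theorem 2.** *For every undirected network and seed set $S$,*
$$\sigma(S)\le\min\{T^2,\ 3Tn^{1/4}\}\,\pi(S).$$

## 4 INFLUENCE MAXIMIZATION WITH PROGRESSIVE SEEDS

We define the *price of ignoring reversibility* as
$$\rho(n,K,\beta)=\sup\frac{\sigma^*}{\sigma(S)},$$
where the supremum is over $n$-node networks and $K$-sets $S$ with $\pi(S)=\pi^*$. Let $\rho_{\rm un}$ be the same supremum over undirected networks.

Since $\sigma(S)\ge\pi(S)$, an upper bound on $\sigma^*/\pi^*$ also bounds the price. We prove all upper bounds in this form, so they apply to approximate LT solutions with a proportional loss. In our examples the LT optimum is unique, so tie-breaking plays no role.

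### 4.1 DIRECTED NETWORKS

**Theorem 3.** *Fix $\beta\in(0,1)$. For all $1\le K\le n/2$,*
$$\rho(n,K,\beta)=\Theta\big((\nu/\ln\nu)^{\gamma}\big),$$
*with constants depending only on $\beta$.*

The example is a tree in which every node has a partner. It branches just fast enough to offset the LT decay $a$, so HC gains a factor $g$ at each level. Each level also adds its own nodes to the LT spread, which costs the logarithm.

To show that every example pays this logarithm, we add $O(K)$ random seeds in expectation, chosen by a fixed-point argument. They cap the expected LT weight arriving at every other node, and this forces long paths to be rare.

### 4.2 UNDIRECTED NETWORKS

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all $\beta\in(0,1)$ and $1\le K\le n/2$,*
$$c_0\Phi\le\rho_{\rm un}(n,K,\beta)\le4\Phi,\qquad \Phi=\min\{T^2,\ Tn^{1/4},\ \sqrt{T\nu},\ \nu\}.$$

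All four terms matter even for the most influential person ($K=1$):

| Range of $T=1/\beta$ | Order of the price |
|---|---|
| $T\le n^{1/4}$ | $T^2$ |
| $n^{1/4}\le T\le n^{1/2}$ | $Tn^{1/4}$ |
| $n^{1/2}\le T\le n$ | $\sqrt{Tn}$ |
| $T\ge n$ | $n$ |

A binary tree on $T$ nodes already gives a gap of order $T$. To gain a further factor $L$, we put a hierarchy of cliques between the seeds and many such trees. The clique sizes fall geometrically from about $L^2$ to a constant. An ordinary walk crosses the hierarchy in time $O(T)$. In each clique, however, it stays a little longer than the birthday bound, so it usually meets itself before leaving.

## 5 DISCUSSION

**Using C2Greedy for a progressive process.** HC spread has a closed form and LT spread is #P-hard, so one might use the first as a substitute for the second. This has a slightly larger worst case than Theorem 3. Here C2Greedy means the exact algorithm, which $K$ times adds a node of largest marginal HC gain.

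**Theorem 5.** *Fix $\beta\in(0,1)$ and let $1\le K\le n/2$. Let $S$ be an HC-optimal $K$-set, or the output of C2Greedy. In either case, the supremum of $\pi^*/\pi(S)$ over $n$-node networks is $\Theta(\nu^\gamma)$, with constants depending only on $\beta$.*

**Other progressive models.** In a triggering model [1], each node $u$ independently picks a random set of nodes that can activate it. Suppose that this set contains $v$ with probability $\lambda\omega_{uv}$, as it does for IC with these edge probabilities. The lower bounds of Theorems 3 and 4 hold for every such model, on the same networks (Lemma 3). We claim the upper bounds only for LT.

**The role of direction.** With $p=1/2$, every node of our directed example splits its trust equally among the nodes it follows. At $\beta=0.1$ we have $\gamma_{1/2}>0.65$, so the loss can be $\Omega(\nu^{0.65})$ on unweighted directed graphs. On unweighted undirected graphs with the same $\beta$, Theorem 2 bounds it by $100$ at every size. These are worst-case statements and do not predict the loss on a particular dataset.

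## 6 CONCLUSION

We determined the order of the worst-case loss from using LT seeds under HC. For fixed $\beta$, it is polynomial in $n/K$ on directed networks, which confirms the need for the non-progressive algorithms advocated in [2]. On simple unweighted undirected graphs it is bounded in terms of $\beta$ alone. The exact price for IC remains open, as does the effect of requiring undirected networks to be connected.

## 7 Supplementary

### 7.1 Proof of Theorem 1

Erasing the loops of an $S$-walk in the order they form leaves an $S$-path with the same start. Let $\ell(\eta)$ be the total weight of the $S$-walks that reduce to $\eta$. Then $\sigma(S;v)$ is the sum of $\ell(\eta)$ over the $S$-paths from $v$.

**Lemma 1.** *An $S$-path $\eta$ of length $t$ satisfies $\ell(\eta)\le T^tw(\eta)$. If $\mathcal F$ is a family of $S$-paths with at most $m$ different starting nodes, then*
$$\sum_{\eta\in\mathcal F}\ell(\eta)\le m^\gamma\Big(\sum_{\eta\in\mathcal F}w(\eta)\Big)^{1-\gamma}.$$

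*Proof.* If $w(\eta)=0$ then $\ell(\eta)=0$, so let $\eta=(v_0,\dots,v_t)$ have positive weight. A walk that reduces to $\eta$ decomposes uniquely as follows. For each $i<t$ in turn, it makes some number of excursions from $v_i$ to $v_i$ that avoid $S\cup\{v_0,\dots,v_{i-1}\}$, and then steps to $v_{i+1}$. Here an excursion ends at its first return. If $r_i$ is the total weight of the possible excursions at $v_i$, then
$$\ell(\eta)=w(\eta)\prod_{i<t}(1-r_i)^{-1}.$$

Let $p_i$ be the probability that the Markov chain $W$, started at $v_i$, begins with such an excursion. We have $p_i<1$, since the chain may instead follow the rest of $\eta$. By the same decomposition, the chain from $v_0$ reaches $S$ with loop erasure $\eta$ with probability
$$P(\eta)=w(\eta)\prod_{i<t}\big(\lambda(1-p_i)\big)^{-1}.$$

Every excursion has at least two steps, so $r_i\le\lambda^2p_i\le\lambda$. This gives the first claim. By (2), we have $1-\lambda^2p\ge(\lambda(1-p))^\gamma$ for all $0\le p<1$. Hence
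$$\ell(\eta)\le w(\eta)^{1-\gamma}P(\eta)^\gamma .$$
The probabilities $P(\eta)$ sum to at most $1$ for each starting node. Hölder's inequality gives the second claim. ∎

The lower bound in Theorem 1 follows from (1). The two upper bounds are Lemma 1 with $m=1$ and $m=n$. The example of Section 3, with the maximizing $p$, attains equality with $0<\pi(S;v)<1$. ∎

### 7.2 Proof of Theorem 2

Let $X_0,X_1,\dots$ be simple random walk, and write $\mathbf E_S=\sum_{s\in S}d_s\mathbb E_s$. Let $\kappa$ be the first time $t\ge1$ with $X_t\in S$. Let $\tau$ be the first time the walk repeats a node, and put $\zeta=\min(\kappa,\tau)$. Reversing the walks in (1) gives
$$\sigma(S)=\mathbf E_S\sum_{t<\kappa}\frac{\lambda^t}{d_{X_t}},\qquad \pi_t(S)=\mathbf E_S\Big[\frac{\lambda^t}{d_{X_t}};\,t<\zeta\Big]. \tag{4}$$
We omit the argument $S$ for the rest of this proof.

**The bound $T^2$.** By (4),
$$\sigma-\pi=\mathbf E_S\sum_{\tau\le t<\kappa}\frac{\lambda^t}{d_{X_t}}\le T\,\mathbf E_S[\lambda^\tau;\tau<\kappa]. \tag{5}$$
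If $\tau<\kappa$, then $X_\tau=X_t$ for some $t<\zeta$. Between these two times the walk stays in $U=V\setminus(S\cup\{X_0,\dots,X_t\})$.

Condition on $X_0,\dots,X_t$, with $t<\zeta$ and $X_t=v$. The restriction $W_U$ of $W$ to $U$ has norm at most $1$ for the inner product $\langle f,h\rangle=\sum_{u\in U}d_uf(u)h(u)$, because $W$ is reversible with respect to the degrees. Let $f(u)=1/d_u$ for the neighbors of $v$ in $U$, and $f=0$ elsewhere. For $j\ge2$, the probability of making $j-1$ steps in $U$ and then returning to $v$ is
$$\frac{\langle f,W_U^{j-2}f\rangle}{d_v}\le\frac{\langle f,f\rangle}{d_v}=\mathbb E\Big[\frac{\mathbf 1\{t+1<\zeta\}}{d_{X_{t+1}}}\,\Big|\,X_0,\dots,X_t\Big].$$
Multiplying by $\lambda^{t+j}$, applying $\mathbf E_S$ and summing, we get
$$\mathbf E_S[\lambda^\tau;\tau<\kappa]\le\sum_{t\ge0}\sum_{j\ge2}\lambda^{j-1}\pi_{t+1}\le\lambda T\pi .$$
So $\sigma\le(1+\lambda T^2)\pi=(1+T^2-T)\pi\le T^2\pi$.

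**The bound $3Tn^{1/4}$.** Let $\phi(v)=\mathbb E_v\sum_{t\ge0}\lambda^t/d_{X_t}$. Then $\phi\le T$. Since the degrees form a stationary measure, $\sum_vd_v\phi(v)=nT$. Hence $\sum_vd_v\phi(v)^2\le nT^2$. Put
$$\Psi_r=\mathbf E_S[\lambda^r\phi(X_r);\,r<\zeta].$$

Given the walk up to a time $t<\zeta$, the probability that $\tau=t+1$ is at most $t/d_{X_t}$. Split the middle expression of (5) according to whether $\tau\le r$. If $r<\tau<\kappa$ then $r<\zeta$, so this case contributes at most $\Psi_r$. We obtain
$$\sigma\le\pi+T\sum_{t<r}t\,\pi_t+\Psi_r\qquad(r\ge1). \tag{6}$$

With $b=T\sqrt n$, the AM–GM inequality gives
$$\phi(u)\le\frac b{2d_u}+\frac{d_u\phi(u)^2}{2b}.$$
Apply this to $u=X_{r+1}$ in $\Psi_{r+1}$. The first term contributes $\frac b2\pi_{r+1}$. Given $X_r=v$, the second term has mean at most $nT^2/(2bd_v)=b/(2d_v)$, so it contributes at most $\frac b2\pi_r$. Therefore $\sum_{r\ge1}\Psi_r\le T\sqrt n\,\pi$.

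It follows that $\Psi_r\le Tn^{1/4}\pi$ for some $1\le r\le\lceil n^{1/4}\rceil$. For this $r$, (6) gives $\sigma\le(1+2Tn^{1/4})\pi\le3Tn^{1/4}\pi$. ∎

### 7.3 Proof of Theorem 3

We need two lemmas, both of which are used again for Theorem 4.

**Lemma 2.** *Let $|S|\le K$ and $\theta=2\pi^*/K$, so that $\theta\ge2$. There is a random set $Z\supseteq S$ for which $\bar\pi_t=\mathbb E\,\pi_t(Z)$ satisfies*
$$\sum_t\bar\pi_t\le4\pi^*,\qquad\sum_tt\,\bar\pi_t\le4\theta\pi^*,\qquad\sum_{t\ge y}\bar\pi_t\le8\pi^*e^{-y/\theta}\quad\text{for all real }y>0 .$$

*Proof.* Consider vectors $x\in[0,1]^V$ that equal $1$ on $S$. Define
$$f_v(x)=\sum_{\text{paths }\eta\text{ ending at }v}w(\eta)\prod_{u\in\eta,\,u\ne v}(1-x_u).$$
The map that replaces $x_v$ by $\min\{1,\max\{0,x_v+f_v(x)-\theta\}\}$ for all $v\notin S$ is continuous. By Brouwer's theorem it has a fixed point $x$. At this point,
$$x_v<1\ \Rightarrow\ f_v(x)\le\theta,\qquad\quad v\notin S,\ x_v>0\ \Rightarrow\ f_v(x)\ge\theta .$$

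Put each $v$ in $Z$ independently with probability $x_v$. A path $\eta$ with last node $z$ contributes
$$w(\eta)\,x_z\prod_{u\in\eta,\,u\ne z}(1-x_u) \tag{7}$$
to $Y=\mathbb E\,\pi(Z)$. Hence $Y=\sum_vx_vf_v(x)\ge\theta\,\mathbb E|Z\setminus S|$. Also, $Z$ is a union of at most $2+|Z\setminus S|/K$ sets of size at most $K$. Subadditivity gives
$$Y\le2\pi^*+\frac{\pi^*Y}{K\theta}=2\pi^*+\frac Y2,$$
which proves the first claim.

Now fix $t\ge1$ and let $B_t=\sum_{j\ge t}\bar\pi_j$. Cut each path of length at least $t$ at the node $v$ that lies $t$ steps before its end. Its contribution (7) is a term of $f_v(x)$ times the contribution of its last $t$ steps. The latter contains the factor $1-x_v$, so it vanishes unless $f_v(x)\le\theta$. Summing over the initial parts gives $B_t\le\theta\bar\pi_t$.

Summing this inequality over $t\ge1$ proves the second claim. It also gives $B_{t+1}\le(1-1/\theta)B_t$. So $B_t\le4\pi^*(1-1/\theta)^{t-1}\le8\pi^*e^{-t/\theta}$, and $t=\lceil y\rceil$ gives the third claim. ∎

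**Lemma 3.** *Let $H$ be a network in which $\pi(v)\le M$ for all $v$, where $M\ge3$, and in which some set of at most $K$ nodes has HC spread at least $\Sigma$. If $n\ge|H|+K(M/\lambda+2)+2$, then*
$$\rho(n,K,\beta)\ge\frac{\Sigma}{K(M+2)} .$$
*If $H$ is undirected, the same bound holds for $\rho_{\rm un}$. It also holds when the seeds are optimal for any triggering model with marginals $\lambda\omega_{uv}$.*

*Proof.* Add $K$ disjoint undirected stars, each with $m=\lceil M/\lambda\rceil$ leaves. At least two of the $n$ nodes remain. Arrange them in disjoint edges and at most one triangle.

A star center has spread $1+\lambda m\in[M+1,M+2]$ in both models. A leaf has LT spread $1+\lambda/m+(m-1)\lambda^2/m\le2$. So every node other than a center has LT spread at most $M$. By subadditivity the $K$ centers are the unique LT optimum, and their HC spread is at most $K(M+2)$.

In a triggering model, a path $\eta$ is live with probability $w(\eta)$. By the union bound the spread is at most $\pi$, and equality holds for the set of centers. So the centers are again the unique optimum. ∎

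**Upper bound.** Apply Lemma 2 to an HC-optimal set. Let $y=\gamma\ln\nu/(2\ln T)$, so that $T^y=\nu^{\gamma/2}$. Use the first part of Lemma 1 for the $Z$-paths of length less than $y$, and the second part for the others. By monotonicity and Jensen's inequality,
$$\sigma^*\le\mathbb E\,\sigma(Z)\le4\nu^{\gamma/2}\pi^*+n^\gamma\big(8\pi^*e^{-y/\theta}\big)^{1-\gamma}.$$
Divide by $\pi^*=K\theta/2$ and put $z=y/\theta$:
$$\frac{\sigma^*}{\pi^*}\le4\nu^{\gamma/2}+8\Big(\frac{2\nu}y\Big)^\gamma z^\gamma e^{-(1-\gamma)z}.$$
The function $z^\gamma e^{-(1-\gamma)z}$ is bounded on $z>0$, and $\sqrt\nu\le\nu/\ln\nu$. So the right side is $O((\nu/\ln\nu)^\gamma)$.

**Lower bound.** Fix $p\in(0,1)$, and let $a,g$ be as in (3). Given powers of two $1=N_0\le N_1\le\dots\le N_D$, build a tree with root $s$ in which every node at depth $j-1$ has $N_j/N_{j-1}$ children. Give each tree node a partner who follows only that node. Each non-root tree node follows its parent with weight $1-p$ and its partner with weight $p$. The root follows only its partner.

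A tree node $v$ at depth $i$ can be reached only from its subtree and the partners of that subtree. Moving up one level has total weight $a$ over paths and $ag$ over walks. Hence
$$\pi(v)=(1+\lambda)\sum_{j\ge i}\frac{N_ja^j}{N_ia^i},\qquad\sigma(v)=(1+\lambda)\sum_{j\ge i}\frac{N_j(ag)^j}{N_i(ag)^i}. \tag{8}$$
Other nodes reach the partner of $v$ only through $v$. So in either model, the spread of the partner exceeds that of $v$ by at most $1$.

Let $N_j$ be the least power of two that is at least $a^{-j}$ for $j<D$, and at least $Da^{-D}$ for $j=D$. Then $1\le N_ja^j<2$ for $j<D$, and $D\le N_Da^D<2D$. The network has at most $8Da^{-D}$ nodes. By (8), every node has LT spread at most $9D$, while $\sigma(s)\ge Dg^D$.

Choose the largest $D\ge1$ with $21Da^{-D}\le\nu$. If there is none, then $\nu$ is bounded and $\rho\ge1$ suffices. Otherwise $D=O(\ln\nu)$, and maximality gives $a^{-D}=\Omega(\nu/\ln\nu)$. Let $H$ consist of $K$ copies of the network. Since $1/\lambda\le a^{-D}$, Lemma 3 applies with $M=9D$, and
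$$\rho\ge\frac{Dg^D}{9D+2}\ge\frac{(a^{-D})^{\gamma_p}}{11}=\Omega\big((\nu/\ln\nu)^{\gamma_p}\big).$$
Taking the maximizing $p$ completes the proof. ∎

### 7.4 Proof of Theorem 4

**Upper bound.** Theorem 2 gives $\sigma^*/\pi^*\le\min\{T^2,3Tn^{1/4}\}$, and trivially $\sigma^*/\pi^*\le n/K$. For the remaining term, take $r=n$ in (6). Then $\Psi_n=0$, because $\tau\le n$. Apply this to the set $Z$ that Lemma 2 gives for an HC-optimal set:
$$\sigma^*\le\mathbb E\,\sigma(Z)\le4\pi^*+4T\theta\pi^*\le6T\theta\pi^*=\frac{12T(\pi^*)^2}K .$$
Multiplying by $\sigma^*\le n$ yields $\sigma^*/\pi^*\le\sqrt{12T\nu}$. Hence $\rho_{\rm un}\le4\Phi$.

For the lower bound, all implied constants are absolute. We first record two facts about simple random walk.

*Fact A.* Let $\alpha(v)=\mathbb E_v\sum_{t<\tau}1/d_{X_t}$. Then $\pi(v)\le d_v\alpha(v)$ and $\alpha(v)\le2$.

The first inequality follows from (4). For the second, the term $t=0$ is at most $1$. At a time $1\le t<\tau$, the walk steps back to $X_{t-1}$ with probability $1/d_{X_t}$, and this forces $\tau=t+1$. These events are disjoint, so the remaining terms have total expectation at most $1$.

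*Fact B.* Let a connected graph have layers $V_0,\dots,V_r$, with edges only inside a layer or between consecutive layers. Suppose that the number of neighbors a node of $V_i$ has in $V_j$ depends only on $i$ and $j$. Let $c_i$ be the number of edges between $V_{i-1}$ and $V_i$, and let vol denote the sum of degrees. Then the expected time to reach $V_0$ from any node is at most
$$\sum_{i=1}^r\frac{\operatorname{vol}(V_i\cup\dots\cup V_r)}{c_i}.$$

Indeed, the layer index is a birth–death chain. Conditioning on the first step shows that the expected time $t_i$ from layer $i$ to layer $i-1$ satisfies $c_it_i=\operatorname{vol}(V_i)+c_{i+1}t_{i+1}$, with $c_{r+1}=0$. For the root of a complete binary tree with $R$ nodes, the resulting bound is at most $4R$.

**Lemma 4.** *Let $L=4^J$ with $4\le L\le T$. Put $k=\lceil L^2/T\rceil$ and $Q=kL^2T$. There is an undirected network with $O(Q)$ nodes in which $\pi(v)\le1024L$ for every $v$, and some $k$ nodes have HC spread $\Omega(Q)$.*

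*Proof.* Note that $k\le L$ and $Q\ge L^4$.

*Construction.* For $1\le i\le J$, put $q_i=4^i$ and $m_i=256q_i^2$.

- Level $i$, for $1\le i\le J$, has $8^{J-i}m_J$ nodes, partitioned into cliques of size $m_i$.
- For $1\le i<J$, levels $i+1$ and $i$ are covered by disjoint complete bipartite graphs. Each has $q_i/2$ nodes in level $i+1$ and $q_{i+1}$ nodes in level $i$. The two sides have ratio $8$, as the levels do.
- Level $J+1$ consists of $k$ *hubs*. The neighbors of each hub are all the nodes of level $J$.
- Each node of level $1$ is joined to the roots of $q_1=4$ complete binary trees of its own, each with $R$ nodes. These roots form level $0$.

The partitions exist because all the sizes involved are powers of two. A node of level $i\in[1,J]$ has $q_i$ neighbors in level $i-1$ and at most $q_i$ in level $i+1$. Its degree lies in $[m_i,2m_i]$. The number of edges between levels $i$ and $i-1$ is
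$$e_i=8^{J-i}m_Jq_i=256\,L^3\,2^{J-i}.$$
So there are $e_1=128L^{7/2}\le256Q$ trees. Let $R$ be the least number of the form $2^h-1$ with $e_1R\ge256Q$. Then $e_1R\le768Q$, and so $R\le6kT/L^{3/2}\le6T$.

*HC spread.* Level $i\in[1,J]$ has volume at most $2m_i8^{J-i}m_J=2m_J^2\,2^{i-J}$. These volumes sum to $O(L^4)$. The trees and hubs have volume $O(Q)$. So the graph has volume $O(Q)$, and it has at least $256Q$ nodes.

Apply Fact B, taking as layers the hubs, then levels $J,\dots,1$, then the successive depths of the trees. From any node, the expected time to reach a hub is at most
$$\frac{O(Q)}{km_J}+\sum_{i=1}^J\frac{O(Q)}{e_i}+4R=O\Big(T+\frac{kT}L\Big)=O(T).$$
By (1), a node adopts under HC with probability $\mathbb E\,\lambda^{\text{hitting time}}$. By Jensen's inequality this is at least $\lambda^{O(T)}$, which is $\Omega(1)$ because $\lambda^T\ge1/4$. So the hubs have spread $\Omega(Q)$.

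*LT spread.* Let $\alpha_i$ be the maximum of $\alpha$ on level $i$. Start the walk in level $i\in[1,J]$, and let $\xi$ be the first time it leaves its clique or repeats a node. Then
$$\Pr[\xi>t]\le\prod_{j=1}^t(1-j/m_i)_+\le e^{-t^2/(2m_i)},$$
so
$$\mathbb E\,\xi\le1+\int_0^\infty e^{-x^2/(2m_i)}dx\le2\sqrt{m_i}=32q_i .$$

The times before $\xi$ contribute at most $32q_i/m_i=4^{-i}/8$ to $\alpha$. The probability that step $\xi$ goes to level $i-1$ is at most $\mathbb E\,\xi\cdot q_i/m_i\le1/8$, and the same holds for level $i+1$. After such a step, forgetting the earlier nodes can only postpone the first repeat. The strong Markov property therefore gives
$$\alpha_i\le\tfrac18\big(4^{-i}+\alpha_{i-1}+\alpha_{i+1}\big)\quad(1\le i\le J),\qquad\alpha_{J+1}\le4^{-J}+\alpha_J .$$

Let $A=\max_{0\le i\le J}4^i\alpha_i$. If the maximum is attained at $i=0$, then $A\le2$ by Fact A. Otherwise $A\le(1+4A+(A+1))/8$, which again gives $A\le2$. By Fact A, a node of level $i\in[1,J]$ has LT spread at most $2m_i\cdot2/q_i\le1024L$. A hub has LT spread at most $3m_J/L=768L$, and a tree node at most $6$. ∎

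**Lower bound.** Let $L_0=\min\{T,n^{1/4},\sqrt{\nu/T}\}$, so that $\Phi=\min\{TL_0,\nu\}$. Let $c\in(0,1)$ be a small absolute constant.

*Case 1: $cL_0\ge4$.* Let $L$ be the largest power of $4$ with $L\le cL_0$. Let $H$ consist of $\lceil K/k\rceil$ copies of the network of Lemma 4. It has $K'\ge K$ hubs, whose joint HC spread is $\Omega(K'L^2T)$. Order the hubs greedily. By submodularity the marginal gains do not increase, so the first $K$ hubs have spread $\Omega(KL^2T)$.

Since $\lambda\ge3/4$, the number of nodes that Lemma 3 requires with $M=1024L$ is
$$O\big((K+k)L^2T+KL\big)=O(KL^2T+L^4)=O(c^2n).$$
This is at most $n$ when $c$ is small enough. Lemma 3 gives $\rho_{\rm un}=\Omega(LT)=\Omega(\Phi)$.

*Case 2: $cL_0<4$.* Now $\Phi=O(m)$, where $m=\min\{T,\nu\}$. If $m<32$, then $\rho_{\rm un}\ge1$ suffices. Otherwise let $H$ consist of $K$ complete binary trees with $R$ nodes each, where $m/6\le R\le m/2$. By Fact A, every node has LT spread at most $6$. By Fact B and Jensen's inequality, each root has HC spread at least $R\lambda^{4R}\ge R\lambda^{2T}\ge R/16$. Lemma 3 with $M=6$ requires at most $K(\nu/2+16)\le n$ nodes, and it gives $\rho_{\rm un}\ge R/128=\Omega(\Phi)$. ∎

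### 7.5 Proof of Theorem 5

**Upper bound.** In both cases $|S|=K$ and $\sigma(S)\ge(1-1/e)\sigma^*$ [2]. By Theorem 1 and $\pi(S)\ge K$,
$$(1-1/e)\,\pi^*\le\sigma(S)\le n^\gamma\pi(S)^{1-\gamma}\le\nu^\gamma\pi(S).$$

**Lower bound.** We may assume that $\nu$ is large. Use the tree with partners from Section 7.3, with the maximizing $p$. Since $ag<1<g$, we can fix $z>1$ with $za<1<zag$. This time, let $N_j$ be the least power of two that is at least $z^j$ for $j<D$, and at least $a^{-D}$ for $j=D$.

The network has $O(a^{-D})$ nodes. By (8), we have $\pi(s)=O(1)$ and $\sigma(s)\ge g^D$, and a tree node $v$ at depth $i$ satisfies
$$\sigma(v)\le(zag)^{-i}\sigma(s),\qquad\pi(v)\le a^{-i}\pi(s).$$
Its partner satisfies the same bounds with an extra factor $2$. So every node whose HC spread is at least $\sigma(s)$ lies at depth $O(1)$ and has LT spread $O(1)$.

Take $K$ copies of this network. Add $K$ stars whose centers have spread in $[\sigma(s)-1,\sigma(s))$. Each star has $O(a^{-D})$ nodes. A leaf has no larger HC spread than its center, since every non-seed adopts with probability at most $\lambda$. Choose $D$ with $a^{-D}=\Theta(\nu)$ so that at most $n-2$ nodes are used, and fill up to $n$ nodes as in Lemma 3. For large $\nu$ we have $\sigma(s)>3$, so every node outside the $K$ copies has HC spread less than $\sigma(s)$.

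Any set of at most $K-1$ nodes misses one of the copies, and the root of that copy then has marginal gain $\sigma(s)$. By submodularity, a node $u$ has marginal gain at most $\sigma(u)$. So a node with $\sigma(u)<\sigma(s)$ is never chosen by C2Greedy. It also belongs to no optimal $K$-set, since exchanging it for such a root would increase the spread.

Hence every node of $S$ has LT spread $O(1)$, and $\pi(S)=O(K)$. The star centers show that $\pi^*\ge K(g^D-1)=\Omega(K\nu^\gamma)$. ∎
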